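# BD-REGULARITY CHARACTERIZES UNIFORM ERROR BOUNDS FOR COMPLEMENTARITY PROBLEMS OVER IRREDUCIBLE SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine when the natural residual of a linear complementarity problem over an irreducible symmetric cone is a global error bound with one constant for all solvable right-hand sides. This happens exactly when the linear transformation is $BD$-regular, meaning that all Jacobians formed from the $B$-subdifferential of the projection are nonsingular. For almost every transformation, $BD$-regularity is necessary even for each solvable right-hand side to have its own local error bound. The proof rests on a rigidity theorem which fails for the nonnegative orthant: over an irreducible cone, the normal map of a $BD$-regular transformation is a homeomorphism or a single fold, so there are never more than two solutions. For continuously differentiable problems in which strict complementarity fails in at most one irreducible block, a solution is $BD$-regular exactly when it has a local error bound that is stable under perturbations. Such a solution is either strongly regular or a fold. For linear problems over an arbitrary symmetric cone, the uniform bound is equivalent to $BD$-regularity together with a constant number of solutions for almost all solvable right-hand sides.

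1\. **Introduction.** Let $\mathbb V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with cone of squares $\mathcal K$. Given a continuous map $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
Its solution set $S(F)$ is the zero set of the natural residual
$$\rho_F(x):=\|\phi_{\rm NR}(x,F(x))\|,\qquad \phi_{\rm NR}(x,y):=x-(x-y)_+ ,$$
where $z_+=\Pi(z)$ is the projection of $z$ onto $\mathcal K$. In the linear case $F(x)=Lx+q$ we write $S(q)$ and $\rho_q$, and we call $q$ *solvable* if $S(q)\ne\emptyset$.

We study inequalities of the form $\operatorname{dist}(x,S(F))\le\kappa\rho_F(x)$. The square roots of the Fischer–Burmeister merit function and of the implicit Lagrangian with parameter $\alpha>1$ lie between fixed multiples of $\rho_F$ [3, 10]. All our error bound statements therefore apply to them as well. In sensitivity analysis the data vary, so one needs to know whether a single constant $\kappa$ serves for all the perturbed problems.

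For linear problems over $\mathbb R^n_+$, a local error bound always holds [14], and it is global for $R_0$-matrices [9]. The matrices whose constant can be chosen independently of $q$ are called Lipschitzian. Those for which every $q$ is solvable are the $P$-matrices [11]. Stone [16] proved that a Lipschitzian matrix is nondegenerate and has an invariant number of solutions, and he conjectured the converse; see also [13].

For symmetric cones, Miao and Chen [10] obtained local and global error bounds for a fixed problem from $BD$-regularity and $R_0$-type conditions. Ye and Zhou [18] gave further sufficient conditions for second-order cones. The Lipschitzian property of semidefinite problems was studied in [2]. Pang, Sun and Sun [12] characterized strong regularity for semidefinite and Lorentz problems through orientation and index conditions on the $B$-subdifferential. Chan and Sun [5] showed that nonsingularity of the $B$-subdifferential suffices for the optimality system of a linear semidefinite program. Recently Ma and Sun [8] proved that the Aubin property is equivalent to strong regularity over all $C^2$-cone reducible sets. The last three results concern situations in which every small perturbation remains solvable.

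We assume neither this solvability nor any monotonicity or symmetry. Our results show that over an irreducible cone, such as a semidefinite cone or a Lorentz cone of dimension at least three, the $BD$-regularity hypothesis of [10], read as in Definition 2.1, is the exact condition.

- If $\mathcal K$ is irreducible, $L$ has a global error bound that is uniform over solvable $q$ if and only if $L$ is $BD$-regular. In that case no $q$ has more than two solutions (Theorem 6.2).
- If $\mathcal K$ is irreducible, almost every $L$ that is not $BD$-regular fails to have even a local error bound for some $q$ (Theorem 6.3).
- If $F$ is $C^1$ near a solution at which strict complementarity fails in at most one irreducible block, then $BD$-regularity is equivalent to a stable local error bound. A $BD$-regular solution of this kind is strongly regular or a fold (Theorem 5.2).

The first two statements fail over $\mathbb R^n_+$ for $n\ge 2$ as far as the uniform bound and the number of solutions are concerned: a $BD$-regular matrix can have $2^n$ solutions, and it need not be Lipschitzian. As a tool, we characterize the uniform bound over every symmetric cone (Theorem 4.2). For the orthant, the necessity part of that theorem is Stone's, and the sufficiency part gives the converse he proposed.

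Section 2 fixes definitions. Sections 3 and 4 analyze the projection and the normal map. Sections 5 and 6 treat local and global error bounds, and Section 7 has closing comments.

We write $z_-:=z_+-z$ and $(u\otimes v)x:=\langle v,x\rangle u$. We use the trace inner product. This loses nothing, since $\Pi$ and the solution sets do not depend on that choice. Standard facts on the Brouwer degree and on semialgebraic sets [4] are used freely.

2\. **Preliminaries.** The following facts can be found in [6]. Each $z\in\mathbb V$ has a spectral decomposition $z=\sum_i\lambda_ie_i$ with $\lambda_1\ge\dots\ge\lambda_r$. Its Jordan frame gives an orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, and multiplication by $z$ acts on $\mathbb V_{ij}$ as $(\lambda_i+\lambda_j)/2$. The number of nonzero eigenvalues is $\operatorname{rk}z$. Let $Z_j$ be the closed semialgebraic set of elements with at least $j$ zero eigenvalues. Elements outside $Z_1$ are *invertible*, and we call elements of $Z_1\setminus Z_2$ *wall points*.

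For an idempotent $c$, the space $\mathbb V_c=\{x:c\circ x=x\}$ is a subalgebra whose cone $\mathcal K\cap\mathbb V_c$ is a face of $\mathcal K$. The orthogonal projection $x\mapsto x_c$ onto $\mathbb V_c$ maps $\mathcal K$ into this face. Operators on $\mathbb V_c$ are extended by zero on $\mathbb V_c^\perp$ when needed.

The cone $\mathcal K$ is irreducible exactly when $\mathbb V$ is simple. In that case all $\mathbb V_{ij}$ are nonzero, every nonzero $\mathbb V_c$ is simple, and the identity component $\mathcal G$ of the automorphism group acts transitively on Jordan frames. Hence the set $\Omega_k$ of invertible elements with $k$ positive eigenvalues is connected. In general, the components of $\mathbb V\setminus Z_1$ are obtained by fixing the number of positive eigenvalues in each simple factor.

By [17], $\Pi$ is analytic on $\mathbb V\setminus Z_1$ and is not differentiable elsewhere. Its derivative $\Pi'(z)$ acts on $\mathbb V_{ij}$ as the scalar
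$$p_{ij}(z)=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\qquad \lambda^+:=\max\{\lambda,0\}. \tag{2}$$
The $B$-subdifferential $\partial_B\Pi(z)$ consists of the limits of $\Pi'$ along invertible elements tending to $z$. By homogeneity, the compact set $\mathcal P:=\partial_B\Pi(0)$ is the closure of the set of all derivatives of $\Pi$. We write $\Pi_c$ and $\mathcal P_c$ for the corresponding objects in $\mathbb V_c$.

**Definition 2.1.** Let $F$ be $C^1$ near a solution $\bar x$, and put $\bar z=\bar x-F(\bar x)$. The solution is *$BD$-regular* if $I+P(F'(\bar x)-I)$ is nonsingular for every $P\in\partial_B\Pi(\bar z)$. A linear transformation $L$ is *$BD$-regular* if $I+P(L-I)$ is nonsingular for every $P\in\mathcal P$.

These operators come from $\partial_B\phi_{\rm NR}(\bar x,F(\bar x))$ by the chain rule. They form exactly the $B$-subdifferential of $x\mapsto\phi_{\rm NR}(x,F(x))$ whenever $I-F'(\bar x)$ is nonsingular. A transformation $L$ is $BD$-regular if and only if all solutions for all $q$ are. Over $\mathbb R^n_+$ this says that all principal minors are nonzero.

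The normal map [15] is $N_F(z):=F(z_+)-z_-$. Its zeros correspond bijectively to solutions, through $x=z_+$ and $z=x-F(x)$.

**Lemma 2.2.** *Suppose $F$ has Lipschitz constant $\ell$ on a set containing the points at which it is evaluated below.*

**(a)** *If $z=x-F(x)$, then $\|x-z_+\|=\rho_F(x)$ and $\|N_F(z)\|\le(1+\ell)\rho_F(x)$.*

**(b)** *For any $z$ we have $\rho_F(z_+)\le\|N_F(z)\|$. If $N_F(z^*)=0$, then*
$$\|z-z^*\|\le(1+\ell)\|z_+-z^*_+\|+\|N_F(z)\|.$$

*Proof.* In (a), $N_F(z)=F(z_+)-F(x)+x-z_+$. Part (b) follows from $z=z_+-F(z_+)+N_F(z)$ and the nonexpansiveness of $\Pi$. □

For a linear transformation $L$ we write
$$N(z):=Lz_+-z_-=z+(L-I)z_+,\qquad J(P):=I+(L-I)P .$$
Thus $N'(z)=J(\Pi'(z))$, and $\det J(P)=\det(I+P(L-I))$.

**Definition 2.3.** $L$ has a *uniform global error bound* if there is $\kappa$ such that $\operatorname{dist}(x,S(q))\le\kappa\rho_q(x)$ for all $x\in\mathbb V$ and all solvable $q$.

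By Lemma 2.2 this is equivalent, with another constant, to
$$\operatorname{dist}(z,N^{-1}(w))\le\kappa\|N(z)-w\|\qquad\text{for all } z\in\mathbb V,\ w\in N(\mathbb V). \tag{3}$$
By the same lemma, it is also equivalent to the Lipschitzian property, that is, to Lipschitz continuity of $S(\cdot)$ on its domain in the Hausdorff distance.

3\. **Behavior of the projection.** The three lemmas of this section hold in every Euclidean Jordan algebra. The first is a form of the usual reduction to the degenerate block.

**Lemma 3.1.** *Let $\bar z=\sum\lambda_ie_i$ and $c=\sum_{\lambda_i=0}e_i$. Let $Q$ act on $\mathbb V_{ij}$ as in (2), with $0/0=0$. There are $C^1$ maps $z(h),a(h)\in\mathbb V$ and $g(h)\in\mathcal G$, defined for $h\in\mathbb V$ near $0$, such that*
$$z(0)=\bar z,\quad z'(0)=I,\quad a'(0)=Q,\quad g(0)=I,\quad z(h)_+=a(h)+g(h)(h_c)_+ .$$
*The eigenvalues of $z(h)$ near zero are those of $h_c$ in $\mathbb V_c$. Moreover $Q+\mathcal P_c\subset\partial_B\Pi(\bar z)$.*

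*Proof.* Take $\varepsilon>0$ smaller than all nonzero $|\lambda_i|$. Apply the functions $1_{|t|<\varepsilon}$, $t1_{|t|<\varepsilon}$ and $t1_{t>\varepsilon}$ to the eigenvalues of $z$, obtaining elements $c(z)$, $m(z)$ and $a(z)$. These maps are $C^1$ near $\bar z$, with derivatives given by divided differences [17]. Hence $m'(\bar z)h=h_c$ and $a'(\bar z)=Q$.

The idempotent $c(z)$ lies in the orbit $\mathcal Gc$. A local section of the orbit map gives a $C^1$ map $g(z)$ with $g(z)c=c(z)$ and $g(\bar z)=I$. Put
$$h=g(z)^{-1}m(z)+(z-\bar z)-(z-\bar z)_c .$$
This map has derivative $I$ at $\bar z$, so $h$ is a local coordinate. We have $h_c=g(z)^{-1}m(z)$ and $z_+=a(z)+m(z)_+$, as required. Finally, if $\zeta$ is invertible in $\mathbb V_c$, then (2) gives $\Pi'(\bar z+t\zeta)\to Q+\Pi_c'(\zeta)$ as $t\downarrow0$. □

Near $\bar z$, the elements with as many zero eigenvalues as $\bar z$ are given by $h_c=0$. Consequently
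$$\dim Z_1\le n-1,\qquad \dim Z_2\le n-2,\qquad \dim Z_2\le n-3\ \text{ if $\mathbb V$ is simple}. \tag{4}$$

The next lemma says that one translation makes two complementary pairs strictly complementary at the same time, even when they have no common Jordan frame.

**Lemma 3.2.** *For any $z,z'\in\mathbb V$ there are $a,d\in\mathbb V$ such that, for all $t>0$, both $z+td$ and $z'+td$ are invertible and*
$$(z+td)_+=z_++ta,\qquad (z'+td)_+=z'_++ta .$$

*Proof.* We first recall why $\operatorname{rk}(u+v)\le\operatorname{rk}u+\operatorname{rk}v$ for $u,v\in\mathcal K$. The polynomial $\det(e+su)$ has degree $\operatorname{rk}u$. For $t\ge0$, the quadratic representation of $(e+tv)^{-1/2}$ sends $e+tv$ to $e$, preserves ranks, and multiplies determinants by a constant. So $\det(e+su+tv)$ has degree at most $\operatorname{rk}u$ in $s$, and likewise at most $\operatorname{rk}v$ in $t$. Setting $s=t$ gives the inequality.

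For $u\in\mathcal K$, let $\operatorname{supp}u$ be the idempotent generating the same face as $u$. Define
$$a=e-\operatorname{supp}(z_-+z'_-),\qquad b=e-\operatorname{supp}(z_++z'_++a),\qquad d=a-b .$$
Put $x=z_++ta$ and $y=z_-+tb$, and define $x',y'$ in the same way from $z'$. Then $x,y\in\mathcal K$ are orthogonal, so they are the positive and negative parts of $z+td$. The same holds for $x',y'$.

The idempotent $a$ lies in the faces generated by $x$ and by $x'$. Hence $\operatorname{supp}x-a$ is an idempotent, and $(\operatorname{supp}x-a)+\operatorname{supp}x'$ generates the same face as $x+x'$. Arguing likewise with $b,y,y'$, we obtain
$$r-\operatorname{rk}b=\operatorname{rk}(x+x')\le\operatorname{rk}x+\operatorname{rk}x'-\operatorname{rk}a,$$
$$r-\operatorname{rk}a\le\operatorname{rk}(y+y')\le\operatorname{rk}y+\operatorname{rk}y'-\operatorname{rk}b .$$
Adding gives $2r\le\operatorname{rk}(z+td)+\operatorname{rk}(z'+td)$, so both ranks equal $r$. □

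The third lemma describes $\Pi$ around a moving, possibly unbounded, base point.

**Lemma 3.3.** *Every sequence $\{z_m\}$ in $\mathbb V$ has a subsequence along which*
$$(z_m+h)_+-(z_m)_+\ \longrightarrow\ \Pi_\infty(h):=Qh+(\zeta+h_c)_+-\zeta_+$$
*locally uniformly in $h$. Here $c$ is an idempotent, $\zeta\in\mathbb V_c$, and $Q$ is a linear operator vanishing on $\mathbb V_c$. If $\zeta+h_c$ is invertible in $\mathbb V_c$, then $\Pi_\infty'(h)\in\mathcal P$.*

*Proof.* Write $z_m=\sum\lambda_i^me_i^m$. Pass to a subsequence such that $e_i^m\to e_i$ and $\lambda_i^m\to\lambda_i\in[-\infty,\infty]$. Let $\beta$ be the set of indices with $\lambda_i$ finite, and put
$$c_m=\sum_{i\in\beta}e_i^m,\qquad c=\sum_{i\in\beta}e_i,\qquad \zeta=\sum_{i\in\beta}\lambda_ie_i .$$
We may also assume that $p_{ij}(z_m)\to p_{ij}$ whenever $\{i,j\}\not\subset\beta$. Let $Q$ act as $p_{ij}$ on these Peirce spaces of the limit frame, and as $0$ on $\mathbb V_c$. For $i\in\beta$ and $j\notin\beta$, the limit $p_{ij}$ is $1$ or $0$ according to the sign of $\lambda_j$.

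Fix $h$, and set $u_m=(z_m+h)_+-(z_m)_+$ and $v_m=u_m-h=(z_m+h)_--(z_m)_-$. These sequences are bounded. Let $(u,v)$ be a cluster point. Complementarity gives
$$(z_m)_+\circ v_m+(z_m)_-\circ u_m+u_m\circ v_m=0 . \tag{5}$$
For $\{i,j\}\not\subset\beta$, take the $(i,j)$ Peirce component of (5) and divide by $(|\lambda_i^m|+|\lambda_j^m|)/2\to\infty$. The limit is $p_{ij}v_{ij}+(1-p_{ij})u_{ij}=0$, that is, $u_{ij}=p_{ij}h_{ij}$.

In particular, $u_{ij}=0$ or $v_{ij}=0$ when exactly one of the indices is in $\beta$. Hence $\langle c\circ u,v\rangle=\langle u_c,v_c\rangle$. Taking the inner product of (5) with $c_m$ and passing to the limit now yields
$$\langle\zeta_++u_c,\ \zeta_-+v_c\rangle=0 .$$
The two factors are limits of $((z_m+h)_\pm)_{c_m}$, so they lie in $\mathcal K$. Their difference is $\zeta+h_c$. Thus $\zeta_++u_c=(\zeta+h_c)_+$, and $u=\Pi_\infty(h)$. The convergence is locally uniform because all the maps are nonexpansive.

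If $\zeta+h_c$ is invertible in $\mathbb V_c$, then (2) shows that $\Pi_\infty'(h)=Q+\Pi_c'(\zeta+h_c)$ is the limit of $\Pi'(\zeta+h_c+\sum_{i\notin\beta}\lambda_i^me_i)$. So it belongs to $\mathcal P$. □

4\. **Behavior of the normal map.** Let $\Lambda$ be a Lipschitz constant of $N$. When $L$ is $BD$-regular, put $\gamma=\max_{P\in\mathcal P}\|J(P)^{-1}\|$.

**Lemma 4.1.** *Let $L$ be $BD$-regular.*

**(a)** *$N$ is proper, has finite fibers, and is a local diffeomorphism at invertible points.*

**(b)** *Near a wall point, $N$ maps the hypersurface $Z_1$ onto a $C^1$ hypersurface. It maps each closed side of the former homeomorphically onto a closed side of the latter. The two images are opposite sides if $\det N'$ has the same sign on both sides, and they are the same side otherwise.*

In the last case we call the wall point a *fold point*.

*Proof.* By homogeneity, $N(z)=N'(z)z$ for invertible $z$. Hence $\|z\|\le\gamma\|N(z)\|$ for all $z$, and $N$ is proper. In the coordinates of Lemma 3.1,
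$$N(z(h))-N(\bar z)=N_0(h)+o(\|h\|),\qquad N_0(h):=h+(L-I)\big(Qh+(h_c)_+\big). \tag{6}$$
If $h_c$ is invertible in $\mathbb V_c$, then $N_0(h)=J(P)h$ for some $P\in\mathcal P$. So $\|h\|\le\gamma\|N_0(h)\|$ for all $h$. The fibers of $N$ are therefore discrete, and hence finite.

At a wall point, $\mathbb V_c=\mathbb Rc$. On the two half-spaces $\pm\langle h,c\rangle\ge0$, the map $N(z(h))$ is the restriction of two $C^1$ maps that agree on $c^\perp$. Their Jacobians at $0$ are $J(Q+c\otimes c)$ and $J(Q)$, the one-sided limits of $N'$. Both are nonsingular, so (b) follows from the inverse function theorem. □

**Theorem 4.2.** *Over any symmetric cone, (3) holds if and only if $L$ is $BD$-regular and the number of solutions is the same for almost all solvable $q$.*

*Proof. Step 1: (3) implies $BD$-regularity.* Let $O$ be the open set of invertible $z$ with $N'(z)$ nonsingular. At such a point $N$ is a local diffeomorphism, so (3) gives $\|N'(z)^{-1}\|\le\kappa$. Thus $O$ is also closed in $\mathbb V\setminus Z_1$, and it is a union of components. It contains $-\operatorname{int}\mathcal K$. In view of the bound on the inverses, it suffices to show that $O$ contains all components.

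Suppose not. Then some wall point $\bar z$ separates a component in $O$ from a component $\Omega$ disjoint from $O$. The two one-sided Jacobians at $\bar z$ agree on $c^\perp$, and only the one from $\Omega$ is singular. It therefore has a null vector $h\notin c^\perp$, which we take to point into $\Omega$. Then $N(z(th))-N(\bar z)=o(t)$ as $t\downarrow0$. By (3), the fiber of $w=N(\bar z)$ has a point within $o(t)$ of $z(th)$, and hence a point in $\Omega$.

On the other hand, $w$ lies in the closure of the open set $N(O)$, while $N(\mathbb V\setminus O)$ has measure zero by Sard's theorem and (4). So $w$ is a limit of values of $N$ whose fibers lie in $O$. By (3), the whole fiber of $w$ lies in $\overline O$, which is disjoint from $\Omega$. This is a contradiction.

*Step 2: counting preimages.* From now on $L$ is $BD$-regular. Let $\Gamma=N(Z_1)$, a closed semialgebraic set of dimension at most $n-1$. Over $\mathbb V\setminus\Gamma$ the map $N$ is a proper local diffeomorphism, so $\nu(w):=|N^{-1}(w)|$ is locally constant there. The counting condition of the theorem thus says that $\nu$ is constant on $N(\mathbb V)\setminus\Gamma$.

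Let $\Gamma^\circ$ be the set of points of $\Gamma\setminus N(Z_2)$ near which $\Gamma$ is a $C^1$ hypersurface. Then $\dim(\Gamma\setminus\Gamma^\circ)\le n-2$. Fix $w\in\Gamma^\circ$. By Lemma 4.1, a fold point in its fiber contributes $2$ to $\nu$ on one side of $\Gamma$ and $0$ on the other. Every other point of the fiber contributes $1$ on both sides.

All fold points in this fiber contribute to the same side. Indeed, for two of them, $z$ and $z'$, Lemma 3.2 gives invertible points $z+td$ and $z'+td$ with a common image. For small $t$, this image lies strictly on the side belonging to $z$ and strictly on the side belonging to $z'$.

Consider the following property.

$(*)$ For every $w\in\Gamma^\circ$, either all points of $N^{-1}(w)$ are fold points or none is.

If $(*)$ fails at $w$, then $\nu$ takes two different positive values near $w$. Also, $N(\mathbb V)$ then contains a neighborhood of $w$, while the points on one side have no preimage near a fold point. So each of the counting condition and (3) implies $(*)$. It remains to derive both from $(*)$.

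*Step 3: lifting segments.* Assume $(*)$. Call a segment $[z_0,z_1]$ *good* if it misses $N^{-1}(\Gamma\setminus\Gamma^\circ)$ and meets $N^{-1}(\Gamma)$ only in finitely many interior points. Since the fibers are finite, these two sets have dimensions at most $n-2$ and $n-1$.

The endpoint pairs of good segments are dense in $\mathbb V\times\mathbb V$. To see this, choose $z_0$ off an algebraic hypersurface containing $N^{-1}(\Gamma)$. Then choose $z_1$ off that hypersurface and off all lines joining $z_0$ to $N^{-1}(\Gamma\setminus\Gamma^\circ)$.

Let $z_t$, $0\le t\le1$, parametrize a good segment linearly, and let $N(z'_0)=N(z_0)$. We lift the path $w_t=N(z_t)$ starting from $z'_0$. While $w_t\notin\Gamma$, the lift exists and has speed at most $\gamma\Lambda\|z_1-z_0\|$. It therefore has a limit at the next time $\tau$ with $w_\tau\in\Gamma$. There are two cases.

- If the fiber of $w_\tau$ has no fold point, then $N$ is a local homeomorphism at each of its points, and the lift continues.
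- Otherwise all its points, including $z_\tau$, are fold points for one and the same side. Then $w_t$ lies on that side for all $t\neq\tau$ near $\tau$, and again the lift continues.

In both cases $\nu(w_t)$ has the same value just before and just after $\tau$. Hence $\nu(w_0)=\nu(w_1)$, and the counting condition follows by density.

With $C=\gamma\Lambda$, the lift also proves the following for good segments:
$$N(z_0')=N(z_0)\quad\Longrightarrow\quad\operatorname{dist}\big(z'_0,N^{-1}(N(z_1))\big)\le C\|z_1-z_0\|. \tag{7}$$
We extend (7) to arbitrary $z_0,z_0',z_1$. By Lemma 3.2, the pair $(z_0,z'_0)$ is a limit of invertible pairs with equal images. For such a pair, $N$ is a local diffeomorphism at the second point, so any small move of the first point can be matched by a small move of the second. Thus the triple is a limit of triples to which (7) applies. The resulting preimages are bounded, and (7) passes to the limit.

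*Step 4: (7) implies (3).* Suppose (3) fails. By homogeneity there are $z_m$ and $h_m$ such that, with $w_m=N(z_m+h_m)$,
$$\|h_m\|=\operatorname{dist}(z_m,N^{-1}(w_m))=1,\qquad w_m-N(z_m)\to0 .$$
Pass to a subsequence with $h_m\to h$ to which Lemma 3.3 applies. Then $N_m(u):=N(z_m+u)-N(z_m)$ converges locally uniformly to $N_\infty(u):=u+(L-I)\Pi_\infty(u)$. Moreover $N_\infty(h)=0=N_\infty(0)$.

Apply Lemma 3.2 in $\mathbb V_c$ to $\zeta$ and $\zeta+h_c$, obtaining $d\in\mathbb V_c$ (take $d=0$ if $c=0$). Fix $t>0$. Then $N_\infty(td)=N_\infty(h+td)$. By Lemma 3.3 and $BD$-regularity, $N_\infty$ is a local diffeomorphism at both points. Stability of the degree gives $u_m\to td$ and $u'_m\to h+td$ with
$$N_m(u_m)=N_\infty(td)=N_m(u'_m).$$
Now apply (7) with $z'_0=z_m+u_m$, $z_0=z_m+u'_m$ and $z_1=z_m+h_m$. It gives
$$1=\operatorname{dist}(z_m,N^{-1}(w_m))\le\|u_m\|+C\|u'_m-h_m\|\longrightarrow(1+C)t\|d\| .$$
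This is false for small $t$. □

We now show that the counting condition is automatic over an irreducible cone. For $\mathbb V$ simple and $L$ $BD$-regular, let $\sigma_k$ be the sign of $\det N'$ on $\Omega_k$. Alternative (II) below is a nonsmooth analogue of the global folds of Ambrosetti and Prodi [1]. Arguments through covering spaces are classical in global inversion, and [7] treats the piecewise affine case.

**Theorem 4.3.** *Let $\mathbb V$ be simple and let $L$ be $BD$-regular. Then (3) holds, and exactly one of the following occurs.*

**(I)** *All $\sigma_k$ are equal, and $N$ is a bi-Lipschitz homeomorphism of $\mathbb V$.*

**(II)** *The sequence $\sigma_0,\dots,\sigma_r$ changes sign exactly once, say between $\sigma_{k-1}$ and $\sigma_k$. The range $N(\mathbb V)$ is a closed cone different from $\mathbb V$, and $N$ maps each of*
$$H^-=\{z:\lambda_k(z)\le0\},\qquad H^+=\{z:\lambda_k(z)\ge0\}$$
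*onto $N(\mathbb V)$ by a bi-Lipschitz homeomorphism.*

*Proof.* We use induction on $r$. For $r=1$ the two cases are $L>0$ and $L<0$. Let $r\ge2$.

*Step 1: the possible signs.* For an idempotent $c$ of rank $r-1$, define $L_cx=(Lx)_c$ on $\mathbb V_c$. If $\zeta$ is invertible in $\mathbb V_c$, then $\Pi'(\zeta-t(e-c))\to P:=\Pi_c'(\zeta)$ as $t\to\infty$. The operator $J(P)$ is block triangular, and its determinant is that of $I+(L_c-I)P$ on $\mathbb V_c$. So $L_c$ is $BD$-regular, with signs $\sigma_0,\dots,\sigma_{r-1}$.

Next, $L=J(I)$ is invertible, and the normal map of $L^{-1}$ takes the value $-L^{-1}N(z)$ at $-z$. Hence $L^{-1}$ is $BD$-regular, with signs $\sigma_r\sigma_{r-j}$ for $j=0,\dots,r$. The theorem holds for $L$ if and only if it holds for $L^{-1}$.

By induction, each of the sequences $\sigma_0,\dots,\sigma_{r-1}$ and $\sigma_1,\dots,\sigma_r$ changes sign at most once. This leaves three cases. In each, we split $\mathbb V$ into a closed set $W$ and at most two closed sets $A_i$ on which $N$ is injective.

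(i) There is no change. Take $W=\mathbb V$ and no $A_i$.

(ii) There is one change, between $\sigma_{k-1}$ and $\sigma_k$. Passing to $L^{-1}$ replaces $k$ by $r+1-k$, so we may assume $2(k-1)\le r-1$. Take $A_1=H^-$ and $W=H^+$.

To check injectivity, let $z,z'\in H^-$ have the same image. Then $\operatorname{rk}(z_++z'_+)\le2(k-1)\le r-1$, so $z_+$ and $z'_+$ lie in some $\mathbb V_c$ of rank $r-1$. The elements $z_+-(z_-)_c$ and $z'_+-(z'_-)_c$ have positive parts $z_+$ and $z'_+$, each of rank at most $k-1$. Both have image $N(z)_c$ under the normal map of $L_c$. By induction they coincide. Thus $z_+=z'_+$, and hence $z=z'$.

(iii) There are two changes, in the first and last positions. Take $A_1=-\mathcal K$, $A_2=\mathcal K$ and $W=\{\lambda_1\ge0\ge\lambda_r\}$. On $A_1$ and $A_2$ the map $N$ equals $I$ and $L$, respectively.

*Step 2: a covering space.* Put $Y=\mathbb V\setminus N(Z_2)$. By (4) and Lemma 4.1, the complements of $Y$ and of $N^{-1}(Y)$ are closed semialgebraic sets of codimension at least three. By general position, $Y$ is connected and simply connected. The interior of $W$ is connected, since it consists of consecutive sets $\Omega_j$ joined along walls. So $W^*:=W\cap N^{-1}(Y)$ is connected too.

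By invariance of domain, $N(\operatorname{int}A_i)$ is open. Hence
$$O_i:=Y\setminus N(\operatorname{int}A_i)$$
is closed in $Y$. It contains $N(\partial A_i)\cap Y$, because $N$ is injective on $A_i$.

Form a space $X$ from the disjoint union of $W^*$ and the sets $O_i$ by identifying each $z\in W^*\cap\partial A_i$ with $N(z)\in O_i$. In case (iii) the two seams are disjoint, since $\partial A_1\cap\partial A_2=\{0\}\subset Z_2$. The identifications are homeomorphisms between closed subsets, so $X$ is Hausdorff. Let $f:X\to Y$ equal $N$ on $W^*$ and the inclusion on each $O_i$. This map is proper.

We check that $f$ is a local homeomorphism.

- A point of $W^*$ off the seams is invertible, or is a wall point that is not a fold point. Lemma 4.1 applies.
- The part of $O_i$ off its seam is the open set $Y\setminus N(A_i)$.
- A seam point $z$ is a fold point. Its half-neighborhoods in $W$ and in $A_i$ are mapped onto the same side of a hypersurface. Since $N|_{A_i}$ is a closed embedding, $N(A_i)$ coincides with this side near $N(z)$. Hence $O_i$ is locally the opposite closed side, and the two glued pieces cover a neighborhood of $N(z)$ exactly once.

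Thus $f$ is a covering map, and every component of $X$ is mapped bijectively onto $Y$. A component missing $W^*$ would lie in a single $O_i$, which is impossible because $O_i\ne Y$. So $X$ is connected and $f$ is bijective.

*Step 3: case (iii) does not occur.* In that case, injectivity of $f$ forces $O_1\cap O_2=\emptyset$. Since $Y$ is dense, this gives $(-\mathcal K)\cup L\mathcal K=\mathbb V$. Both cones are pointed, so $\mathcal K\subset L\mathcal K$ and $-L\mathcal K\subset-\mathcal K$. Hence $\mathbb V=\mathcal K\cup(-\mathcal K)$, which is false for $r\ge2$.

*Step 4: conclusion.* Let $w\notin\Gamma=N(Z_1)$. In case (i), $w$ has exactly one preimage. In case (ii), bijectivity of $f$ shows that $w$ has exactly one preimage in each of $H^\pm$ if $w\in N(H^-)$, and no preimage otherwise. The second possibility occurs near the image of any seam point. In both cases Theorem 4.2 gives (3).

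By (3), any small move of one point of a fiber can be matched by a small move of any other point of that fiber. In case (i), two distinct points with the same image could therefore be moved to have a common image outside $\Gamma$, which is impossible. So $N$ is injective. Its range is closed and dense, and (3) makes the inverse Lipschitz. This is (I).

In case (ii), let $\Sigma=\{\lambda_k=0\}$. Fold points are dense in $\Sigma$. So arbitrarily near any $s\in\Sigma$ there are two distinct points with a common image outside $\Gamma$. A second point in the fiber of $N(s)$ would produce a third preimage of that value. Hence
$$N^{-1}(N(s))=\{s\}\qquad\text{for all } s\in\Sigma. \tag{8}$$
The moving argument also excludes two distinct points of the same open half with a common image. So $N$ is injective on each of $H^\pm$. Both images equal the closure of $N(H^-)\setminus\Gamma$, and this is not all of $\mathbb V$.

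Finally, let $z,z'$ lie in the same half, and put $\delta=\|N(z)-N(z')\|$. By (3) there is $z''$ with $N(z'')=N(z')$ and $\|z-z''\|\le\kappa\delta$. If $z''\ne z'$, then $z''$ lies in the other half, so the segment $[z,z'']$ contains some $s\in\Sigma$. By (3) and (8),
$$\|z'-s\|\le\kappa\|N(z'')-N(s)\|\le\kappa^2\Lambda\delta .$$
In either case $\|z-z'\|\le(\kappa+\kappa^2\Lambda)\delta$. This is (II). □

5\. **Local Error Bounds.** Let $F$ be $C^1$ near a solution $\bar x$. Put $\bar z=\bar x-F(\bar x)$, and let $c$ be the idempotent of Lemma 3.1. The algebra $\mathbb V_c$ is simple or zero exactly when strict complementarity fails in at most one simple factor. This is automatic if $\mathbb V$ is simple.

**Definition 5.1.** The solution $\bar x$ has a *stable local error bound* if there are $\kappa,\delta>0$ and a neighborhood $U$ of $\bar x$ with the following property. Let $G=F+E$, where $E:\mathbb V\to\mathbb V$ is $\delta$-Lipschitz and $\|E(\bar x)\|\le\delta$. If $S(G)$ meets $U$, then
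$$\operatorname{dist}(x,S(G))\le\kappa\rho_G(x)\qquad\text{for all }x\in U .$$

**Theorem 5.2.** *Let $F$ be $C^1$ near the solution $\bar x$, and suppose that $\mathbb V_c$ is simple or zero. Then $\bar x$ has a stable local error bound if and only if it is $BD$-regular. In that case exactly one of the following holds in a neighborhood $U$ of $\bar x$.*

**(I)** *(Strong regularity.) For every small $q$, the problem for $F+q$ has exactly one solution in $U$, and this solution is a Lipschitz function of $q$.*

**(II)** *(Fold.) For every small $q$ there are at most two solutions in $U$. There are arbitrarily small $q$ with none, and arbitrarily small $q$ with two.*

*Proof.* Suppose first that the stable bound holds. Let $P=\lim\Pi'(z_m)$ with invertible $z_m\to\bar z$, and put $x_m=(z_m)_+$. Choose linear maps $B_m\to0$ such that
$$T_m:=I+\Pi'(z_m)(F'(x_m)+B_m-I)$$
is nonsingular. This is possible because the determinant is a nonzero polynomial in $B_m$. Set
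$$G_m(x)=F(x)-N_F(z_m)+B_m(x-x_m).$$
Then $x_m\in S(G_m)$, and $\phi_{\rm NR}(x,G_m(x))$ is $C^1$ near $x_m$ with derivative $T_m$ there. So $x_m$ is an isolated solution, and for large $m$ the error bound gives $\|T_m^{-1}\|\le\kappa$. In the limit, $I+P(F'(\bar x)-I)$ is nonsingular.

Conversely, let $\bar x$ be $BD$-regular. Put $L=F'(\bar x)$ and define $N_0$ as in (6). Since $Q\in\partial_B\Pi(\bar z)$, the operator $J(Q)$ is invertible. Put $T=J(Q)^{-1}(L-I)$, and define $\tilde Lu=u+(Tu)_c$ for $u\in\mathbb V_c$. For $P\in\mathcal P_c$,
$$\det J(Q+P)=\det J(Q)\cdot\det\nolimits_{\mathbb V_c}\big(I+(\tilde L-I)P\big),$$
so $\tilde L$ is $BD$-regular. Let $\tilde N$ be its normal map, and let the superscript $\perp$ denote the component in $\mathbb V_c^\perp$. Then
$$J(Q)^{-1}N_0(h)=\big(h+T(h_c)_+\big)^\perp+\tilde N(h_c).$$
The map $h\mapsto\big((h+T(h_c)_+)^\perp,h_c\big)$ is a bi-Lipschitz homeomorphism. Theorem 4.3 therefore leaves two possibilities.

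- $N_0$ is a bi-Lipschitz homeomorphism. This includes the case $c=0$. We then call $\mathbb V$ the only *piece*.
- $N_0$ is bi-Lipschitz on each of two pieces $\{h:\pm\lambda_k(h_c)\ge0\}$, with eigenvalues taken in $\mathbb V_c$, and its range is a closed cone different from $\mathbb V$.

Let $\mu>0$ be a lower Lipschitz bound for $N_0$ on each piece.

The $C^1$ map $(h,u)\mapsto z(h)+(F-I)(a(h)+g(h)u)$ vanishes at $(0,0)$. Its derivative there is $(h,u)\mapsto h+(L-I)(Qh+u)$. Substituting $u=(h_c)_+$ shows that $N_F(z(h))-N_0(h)$ has arbitrarily small Lipschitz constant near $0$.

We can therefore choose a closed ball $D$ of radius $\eta$ about $0$, and then $\delta<\mu\eta/2$, such that every $G$ as in Definition 5.1 satisfies
$$M(h):=N_G(z(h))=N_0(h)+R(h),\qquad \|R(0)\|\le\delta,\qquad \operatorname{Lip}(R|_D)\le\mu/2 .$$
Thus $M$ has lower Lipschitz bound $\mu/2$ on each piece of $D$. For $0\le t\le1$, the map $N_0+tR$ has no zero on $\partial D$. Hence $\deg(M,D,0)=\deg(N_0,D,0)$, which is $\pm1$ in the first case and $0$ in the second.

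In the first case $M$ has exactly one zero in $D$. In the second case, suppose one piece contains a zero and the other does not. That zero is the only one, and $M$ is injective near it, so the degree is $\pm1$. This is a contradiction. In both cases, if $M$ has a zero in $D$, then it has exactly one in each piece.

Shrink $\delta$ and choose $U$ so that $x-G(x)\in z(D)$ for all $x\in U$. Suppose $S(G)$ meets $U$, so that $M$ has a zero in $D$. Given $x\in U$, write $x-G(x)=z(h)$, and let $h^*$ be the zero in a piece containing $h$. Then $\|h-h^*\|\le(2/\mu)\|M(h)\|$. Lemma 2.2(a) now gives $\|x-z(h^*)_+\|\le\kappa\rho_G(x)$, with $\kappa$ independent of $G$ and $x$. This is the stable error bound.

It remains to take $E\equiv q$. The zeros of $M$ then satisfy $\|h\|\le2\|q\|/\mu$, and the first case gives (I). In the second case there are at most two zeros. There are exactly two if $q=-N_F(z(h))$ with $h$ small and interior to a piece. If $q=-tw$ with $w\notin N_0(\mathbb V)$, a zero would satisfy $N_0(h)=tw+o(t)$. This is impossible for small $t>0$, so (II) holds. □

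In particular, under the hypotheses of Theorem 5.2, a $BD$-regular solution that persists under all small constant perturbations is strongly regular.

6\. **Global Error Bounds.** We say that $q$ has a *local error bound* if each $x^*\in S(q)$ has a neighborhood on which $\operatorname{dist}(x,S(q))\le\kappa\rho_q(x)$ for some $\kappa$. Let $\mathcal E_{\rm loc}$ be the set of $L$ for which every solvable $q$ has a local error bound. Let $\mathcal E\subset\mathcal E_{\rm loc}$ be the set of $L$ for which every solvable $q$ has such a bound on all of $\mathbb V$. In both definitions the constant may depend on $q$.

**Lemma 6.1.** *Let $\mathbb V$ be simple, and suppose $L$ is not $BD$-regular. Then either $L$ has a null vector in $\operatorname{int}\mathcal K$, in which case $L\notin\mathcal E$, or $L$ is a limit of transformations outside $\mathcal E_{\rm loc}$.*

*Proof.* Suppose $Lh=0$ with $h\in\operatorname{int}\mathcal K$, and take $q\in\mathcal K\setminus L(\mathbb V)$. Then $0\in S(q)$, and $\rho_q(th)=\|q\|$ for large $t$. A global error bound would give solutions within a bounded distance of $th$, and hence a solution $x\in\operatorname{int}\mathcal K$. Then $Lx+q=0$, which is impossible.

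Now suppose $L$ has no such null vector. There is $P$ in the closure of some $\Pi'(\Omega_k)$ with $J(P)$ singular. We claim that we may take $0<k<r$. Since $J(0)=I$, we have $k\ne0$. If $k=r$, then $Lh=0$ for some nonzero $h\notin\pm\operatorname{int}\mathcal K$, and $r\ge2$. The primitive idempotents form a connected set, so one of them, $c$, satisfies $\langle h,c\rangle=0$. The operator
$$P=I-c\otimes c=\lim_{t\to\infty}\Pi'(t(e-c)-c)$$
then satisfies $J(P)h=0$. So $k=r-1$ will do.

Both $I+(L-I)P$ and $I+(L^T-I)P$ are singular. Choose null vectors $h$ and $\eta$, so that
$$LPh=(P-I)h,\qquad L^TP\eta=(P-I)\eta,\qquad Ph\ne0,\qquad P\eta\ne0 .$$
By (2), the analytic map $\Pi'$ is not constant on $\Omega_k$. Hence $\Pi''\ne0$ on a dense subset of $\Omega_k$. We can therefore choose $z\in\Omega_k$ and $\hat h,\hat\eta$ such that, with $\hat P=\Pi'(z)$, the triple $(\hat P,\hat h,\hat\eta)$ is arbitrarily close to $(P,h,\eta)$ and
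$$\theta:=\langle\hat\eta,\Pi''(z)[\hat h,\hat h]\rangle\ne0 .$$
Put
$$u=\hat P\hat h,\quad \xi=\hat P\hat\eta,\quad f_1=(\hat P-I)\hat h-Lu,\quad f_2=(\hat P-I)\hat\eta-L^T\xi .$$
The vectors $f_1,f_2$ are small. Since $\hat P$ is self-adjoint, $\langle\xi,f_1\rangle=\langle f_2,u\rangle$. Therefore
$$\hat L=L+\frac{f_1\otimes u}{\|u\|^2}+\frac{\xi\otimes f_2}{\|\xi\|^2}-\langle\xi,f_1\rangle\frac{\xi\otimes u}{\|u\|^2\|\xi\|^2}$$
is close to $L$ and satisfies $(\hat L-I)u=-\hat h$ and $(\hat L-I)^T\xi=-\hat\eta$.

Let $\hat N$ be the normal map of $\hat L$, and put $q=-\hat N(z)$. Then $\hat N'(z)\hat h=0$. If $q$ had a local error bound, Lemma 2.2(b) would give points $z_t=z+t\hat h+O(t^2)$ with $\hat N(z_t)=\hat N(z)$. But the function
$$y\mapsto\langle\xi,\hat N(y)\rangle=\langle\xi,y\rangle-\langle\hat\eta,y_+\rangle$$
has zero gradient at $z$. Thus
$$0=\langle\xi,\hat N(z_t)-\hat N(z)\rangle=-\tfrac12\theta t^2+O(t^3),$$
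a contradiction. Hence $\hat L\notin\mathcal E_{\rm loc}$. □

**Theorem 6.2.** *Let $\mathbb V$ be simple. For a linear transformation $L$, the following are equivalent.*

**(a)** *$L$ has a uniform global error bound, that is, $L$ is Lipschitzian.*

**(b)** *$L$ is $BD$-regular.*

**(c)** *$L$ lies in the interior of $\mathcal E$.*

*When they hold, exactly one of the following occurs.*

**(I)** *Every $q$ has exactly one solution.*

**(II)** *Some $q$ is not solvable, and there is $k\in\{1,\dots,r\}$ with the following property. Every solvable $q$ has exactly one solution with $\operatorname{rk}x\le k-1$, exactly one with $\operatorname{rk}(Lx+q)\le r-k$, and no other. These two solutions, which may coincide, are Lipschitz functions of $q$.*

*Proof.* Theorem 4.2 shows that (a) implies (b), and Theorem 4.3 shows that (b) implies (a). Since $\mathcal P$ is compact, $BD$-regularity is an open condition, so (b) implies (c). Lemma 6.1 shows that (c) implies (b). The alternatives restate those of Theorem 4.3, because $z\in H^-$ means $\operatorname{rk}z_+\le k-1$, and $z\in H^+$ means $\operatorname{rk}z_-\le r-k$. □

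**Theorem 6.3.** *Let $\mathbb V$ be simple. For all $L$ outside a set of Lebesgue measure zero, if every solvable $q$ has a local error bound, then $L$ is $BD$-regular. Such an $L$ then has a uniform global error bound and at most two solutions for each $q$.*

*Proof.* By the Tarski–Seidenberg theorem, the members of $\mathcal E_{\rm loc}$ that are not $BD$-regular form a semialgebraic set. By Lemma 6.1, no invertible transformation is an interior point of this set. Its interior is therefore empty, and it has measure zero. □

**Example 6.1.** Every $k$ occurs in alternative (II). Let $\mathbb V$ be simple and let $L=I-\theta\,e\otimes e$ with $\theta=1/(k-\tfrac12)$. On $\Omega_j$,
$$\det N'(z)=1-\theta\langle e,\Pi'(z)e\rangle=1-\theta j .$$
Thus $L$ and all nearby transformations are $BD$-regular, with a change of sign between $\sigma_{k-1}$ and $\sigma_k$.

**Example 6.2.** Irreducibility cannot be dropped. Over $\mathbb R^2_+$, the matrix
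$$L=\begin{bmatrix}-1&2\\2&-1\end{bmatrix}$$
is $BD$-regular, and $q=(1,1)^T$ has three solutions. For $q=(-\varepsilon,1)^T$ with small $\varepsilon>0$, the only solution is $(0,1)^T$, while $\rho_q(0)=\varepsilon$. So there is no uniform global error bound. By scaling, the solution $0$ for $q=0$ has no stable local error bound.

**Example 6.3.** The $R_0$-property, namely $S(0)=\{0\}$, cannot replace $BD$-regularity. Let $\mathbb V$ be simple with $r\ge2$, and let $L=-I$. For $q=\sum\lambda_ie_i$ with distinct positive $\lambda_i$, the $2^r$ points $z=\sum\pm\lambda_ie_i$ satisfy $N(z)=-q$. By (2), $N'(z)=I-2\Pi'(z)$ is nonsingular at each of them. These solutions persist under small changes of $L$, and so does the $R_0$-property. By Theorem 6.3, almost every $L$ near $-I$ has the $R_0$-property and has no local error bound for some $q$.

7\. **Concluding Remarks.** Over an irreducible symmetric cone, $BD$-regularity is equivalent to a uniform global error bound for linear problems, and to a stable local error bound for $C^1$ problems. The only alternative to unique solvability that it allows is a single fold. The difference from the orthant comes from (4): in a simple algebra, two eigenvalues vanish together only in codimension at least three.

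For reducible cones, Theorem 4.2 characterizes the uniform bound in the linear case. We have not characterized stable local error bounds when strict complementarity fails in several blocks, and we have not described the exceptional null set in Theorem 6.3.
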